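\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\uu}{\boldsymbol{u}}
\newcommand{\bb}{\mathfrak{b}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf
A Short Proof that Decentralized Control Barrier Functions Enforce Signal Temporal Logic Tasks
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider a theorem of Lindemann and Dimarogonas on fully actuated agents with bounded couplings and tasks from a fragment of signal temporal logic. Each task is encoded in a barrier function that meets the barrier inequality strictly where its spatial gradient vanishes, and the agents share this inequality through local quadratic programs. The theorem states that every Filippov solution that starts in the safe set and is defined up to the last deadline satisfies the task. We give a short and self-contained proof. It uses one explicit feasible input, one half-space, and one exit time, and it needs no information on the discontinuities of the control law. The same input shows that solutions exist, provided that the dynamics and the right inverses of the input matrices are locally bounded, the safe sets stay in a compact part of the domain, and smoothness and strictness extend to the switching times. An example shows that strictness at these times cannot be omitted.
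\end{abstract}

\section{Introduction}
\label{sec:introduction}

Signal temporal logic (STL) \cite{maler} specifies where the state of a system has to be and by when. Control barrier functions \cite{ames} turn a set constraint into a linear inequality on the input; \cite{wang} divides such inequalities among several robots, \cite{glotfelter} treats differential inclusions, and \cite{single} encodes STL tasks in time-varying barrier functions. Lindemann and Dimarogonas \cite{source} combine these ideas for coupled multi-agent systems. Each agent carries a share of the barrier inequality that is proportional to the norm of its own partial gradient. The resulting feedback may be discontinuous, and the main theorem \cite[Thm.~2]{source} states that its Filippov solutions nevertheless satisfy the tasks.

The argument sketched in \cite{source} first needs the feedback to be measurable and locally bounded. It then estimates a set-valued Lie derivative, adds the couplings by a sum rule for Filippov maps, applies a comparison lemma, and proceeds from one switching interval to the next by a continuation theorem. The journal version \cite{journal} supplies proofs within the same framework, including an analysis of the discontinuities of the feedback.

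We prove the theorem without these intermediate results. One explicit input, whose gain is continuous even where the gradient vanishes, is feasible for the local program and bounds its solution. The local constraints add up to a half-space that varies continuously with the state, and so contains all Filippov velocities. A single exit time argument then covers all switching intervals together, because the barrier function can only jump upwards. Regularity of the feedback plays no role in satisfying the task. It matters only for the existence of solutions, which we prove separately under an additional assumption. An example shows that existence does not follow from the hypotheses of the theorem alone.

Several ingredients are known. Passing a pointwise barrier inequality to the Filippov map and arguing at the last exit time are standard devices. The closest instances we know are the proofs of \cite[Thms.~3.1 and~4.2]{alyaseen}, for time-invariant systems with a centralized controller. Bounding a minimizer through bounded feasible points is the principle behind \cite[Prop.~3.7]{mestres} and \cite[Thm.~4.1]{alyaseen}, and, to our recollection, the analysis in \cite{journal} also uses an input that cancels the drift. Our contribution is the gain \eqref{eq:lambda} and the reduction of the whole theorem to these elementary steps.

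Sec.~\ref{sec:background} describes the setting, and Sec.~\ref{sec:strategy} contains the theorem and its proof. The example is given in Sec.~\ref{sec:example}, and Sec.~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}
\label{sec:background}

Norms are Euclidean and gradients are row vectors. A matrix $g$ of full row rank has the right inverse $g^\dagger:=g^T(gg^T)^{-1}$. A function $\alpha:\R\to\R$ is of extended class $\mathcal{K}$ if it is continuous, strictly increasing, and zero at zero.

\subsection{Discontinuous Systems}

For a vector field $v:\R^n\times\R_{\ge0}\to\R^n$, the Filippov map is taken, as in \cite{source,paden}, to be
\begin{align}\label{eq:filippov}
F[v](\x,t):=\overline{\mathrm{co}}\big\{\lim_{m\to\infty}v(\y_m,t)\,\big|\,\y_m\to\x,\ \y_m\notin N\big\},
\end{align}
where $\overline{\mathrm{co}}$ is the closed convex hull and $N$ is an exceptional null set, whose choice will not matter. A Filippov solution is a locally absolutely continuous curve with $\dot{\x}(t)\in F[v](\x(t),t)$ for almost all $t$.

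\subsection{Signal Temporal Logic (STL)}

A predicate $\mu$ is given by a continuously differentiable function $h$ and holds at $\z$ if $h(\z)\ge0$. Following \cite{source}, a negated predicate is treated as the predicate given by $-h$. Let $\psi,\psi',\psi''$ denote finite, possibly empty, conjunctions of predicates. A \emph{task} $\phi$ is a finite conjunction of formulas of the following three types, listed with the condition under which a signal $\z(t)$ satisfies them:
\begin{itemize}
\item $G_{[a,b]}\psi$: $\psi$ holds at all times in $[a,b]$;
\item $F_{[a,b]}\psi$: $\psi$ holds at some $t'\in[a,b]$;
\item $\psi'\,U_{[a,b]}\,\psi''$: $\psi''$ holds at some $t'\in[a,b]$, and $\psi'$ holds at all times in $[0,t']$.
\end{itemize}
We write $\z\models\phi$ if $\z(t)$ satisfies every conjunct of $\phi$.

\subsection{Coupled Multi-Agent Systems}

Agent $i\in\mathcal{V}:=\{1,\hdots,M\}$ has the state $\x_i\in\R^{n_i}$, the input $\uu_i\in\R^{m_i}$, and the dynamics
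\begin{align}\label{eq:system}
\dot{\x}_i=f_i(\x_i,t)+g_i(\x_i,t)\uu_i+c_i(\x,t),
\end{align}
where $\x\in\R^n$ stacks all states. The functions $f_i$, $g_i$, $c_i$ are locally Lipschitz in the state and measurable in time. Of the coupling $c_i$, only a bound $\|c_i(\x,t)\|\le C$ is known.

\begin{assumption}\label{ass:rank}
Every matrix $g_i(\x_i,t)$ has full row rank.
\end{assumption}

The agents are partitioned into groups $\mathcal{V}_1,\hdots,\mathcal{V}_K$. Group $k$ has the stacked state $\bar{\x}_k\in\R^{\bar n_k}$ and a task $\phi_k$ that depends only on $\bar{\x}_k$. The next assumption serves only to make the control law implementable.

\begin{assumption}\label{ass:com}
Any two agents in a group can communicate.
\end{assumption}

\subsection{Problem Formulation}

\begin{problem}
Show that the control law of \cite{source}, restated in \eqref{eq:qp} below, is well defined and yields $\bar{\x}_k\models\phi_k$ along the Filippov solutions to \eqref{eq:system}.
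\end{problem}

\section{Control Approach}
\label{sec:strategy}

Section~\ref{sec:encoding} recalls how a task is encoded, Section~\ref{sec:main} proves the theorem, and Section~\ref{sec:existence} deals with the existence of solutions. When a group $k$ is fixed, we drop its index from all quantities except $\mathcal{V}_k$ and write $\z:=\bar{\x}_k$.

\subsection{Control Barrier Functions for STL Tasks}
\label{sec:encoding}

Steps A, B, and C of \cite{source} can be summarized as follows. Choose a time $t'\in[a,b]$ for each eventually and each until operator. Each occurrence $l$ of a predicate, with function $h_l$, receives the \emph{deadline} $d_l:=b$ of its operator and a \emph{window} $W_l\subseteq[0,d_l]$. The window is $[a,b]$ under $G_{[a,b]}$, it is $\{t'\}$ under $F_{[a,b]}$ and on the right of $U_{[a,b]}$, and it is $[0,t']$ on the left of $U_{[a,b]}$. Hence $\z\models\phi$ whenever
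\begin{align}\label{eq:windows}
h_l(\z(t))\ge0\quad\text{for all }l\text{ and all }t\in W_l.
\end{align}
Choose continuous functions $\bb_l$ such that $\bb_l(\cdot,t)\le h_l$ for $t\in W_l$. Finitely many auxiliary functions $\bb_l$, each with a deadline and an empty window, may be added. For $\eta>0$ and $0\le t<T:=\max_l d_l$, the barrier function is
\begin{align}\label{eq:barrier}
\bb(\z,t):=-\frac1\eta\ln\sum_{l:\,t<d_l}\exp(-\eta\bb_l(\z,t)).
\end{align}
Deadlines are taken to be positive, since a term with $d_l=0$ never enters \eqref{eq:barrier}. Two properties are immediate:
\begin{itemize}
\item[(P1)] $\bb(\z,t)\le\bb_l(\z,t)$ whenever $t<d_l$.
\item[(P2)] Along a continuous curve, $\bb(\z(t),t)$ is continuous from the right. It can jump only at deadlines, and only upwards, since positive terms then leave the sum.
\end{itemize}

The distinct deadlines and $0$ are the \emph{switching times} $0=s_0<\hdots<s_q=T$. As in \cite{source}, $\bb$ is required to be continuously differentiable for $t\in(s_j,s_{j+1})$, and $\mathfrak{D}$ is an open set that contains the safe sets $\mathfrak{C}(t):=\{\z\,|\,\bb(\z,t)\ge0\}$ for all $t\in[0,T)$. We call $(\z,t)$ \emph{regular} if $\z\in\mathfrak{D}$ and $t\in(s_j,s_{j+1})$ for some $j$.

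\begin{remark}
In \cite{source}, the window on the left of $U_{[a,b]}$ is printed as $[a,t']$, which leaves $\psi'$ unconstrained before time $a$. We use the corrected window of \cite{journal}. The proof below establishes \eqref{eq:windows} for either choice.
\end{remark}

\subsection{Control Barrier Functions for Multi-Agent Systems}
\label{sec:main}

Let $\alpha$ be of extended class $\mathcal{K}$. At regular points, define
\begin{align*}
p_i:=\frac{\partial\bb}{\partial\x_i},\quad
S:=\sum_{i\in\mathcal{V}_k}\|p_i\|,\quad
\omega:=\frac{\partial\bb}{\partial t}+\alpha(\bb).
\end{align*}
These are continuous functions of $(\z,t)$. The condition \cite[Assumption~3]{source} reads as follows.

\begin{assumption}\label{ass:strict}
At regular points, $S=0$ implies $\omega>0$.
\end{assumption}

The load share of agent $i$ is $\mathfrak{N}_i:=\|p_i\|/S$ if $S>0$, and $\mathfrak{N}_i:=1$ otherwise. With $\hat n:=\sqrt{\bar n_k\max(n_1,\hdots,n_M)}\ge1$, its control law $\uu_i^*(\z,t)$ is the solution of
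\begin{subequations}\label{eq:qp}
\begin{align}
&\min_{\uu_i}\ \uu_i^T\uu_i\\
&\text{s.t. }\ p_i(f_i+g_i\uu_i)\ge\|p_i\|\hat nC-\mathfrak{N}_i\,\omega.\label{eq:constraint}
\end{align}
\end{subequations}
We now state \cite[Thm.~2]{source}, with its tacit requirements on the initial state and the time interval written out.

\begin{theorem}\label{thm:main}
Fix a group $k$ with a barrier function as in Section~\ref{sec:encoding}, and let Assumptions~\ref{ass:rank}--\ref{ass:strict} hold. Then \eqref{eq:qp} has a unique solution at each regular point. Let every $i\in\mathcal{V}_k$ apply $\uu_i^*$ at regular points, all other input values being arbitrary. Then each Filippov solution $\x:[0,\tau]\to\R^n$ to \eqref{eq:system} with $\z(0)\in\mathfrak{C}(0)$ satisfies $\z(t)\in\mathfrak{C}(t)$ for all $t\in[0,\tau]\cap[0,T)$. If $\tau\ge T$, then $\z\models\phi$.

\begin{proof}
\textbf{Step 1) A feasible input.} By Assumption~\ref{ass:strict}, $\max(S,\omega)>0$ at regular points, so that
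\begin{align}\label{eq:lambda}
\lambda:=\frac{|\omega|}{\max(S,\omega)}
\end{align}
is well defined and continuous there. We have $-\mathfrak{N}_i\omega\le\lambda\|p_i\|$: the left side is nonpositive if $\omega\ge0$, and both sides equal $|\omega|\|p_i\|/S$ if $\omega<0$. Let $e_i$ be a unit vector with $p_ie_i=\|p_i\|$. The input $g_i^\dagger\big((\hat nC+\lambda)e_i-f_i\big)$ makes the left side of \eqref{eq:constraint} equal to $(\hat nC+\lambda)\|p_i\|$, and is therefore feasible. The feasible set is closed and convex, so it has a unique point $\uu_i^*$ of least norm, and
\begin{align}\label{eq:bound}
\|\uu_i^*\|\le\|g_i^\dagger\|\,\big(\hat nC+\lambda+\|f_i\|\big).
\end{align}

\textbf{Step 2) A half-space.} Let $v$ be the closed-loop vector field, with blocks $v_i$. Whenever $(\z,t)$ is regular,
\begin{align}\label{eq:halfspace}
\sum_{i\in\mathcal{V}_k}p_i\zeta_i\ge-\omega
\end{align}
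holds for $\zeta=v(\x,t)$. If $S=0$, this is Assumption~\ref{ass:strict}. If $S>0$, then \eqref{eq:constraint} and $p_ic_i\ge-\|p_i\|C$ give $p_iv_i\ge-\mathfrak{N}_i\omega$, and the shares $\mathfrak{N}_i$ add up to one. Since $\mathfrak{D}$ is open and $p_i$ and $\omega$ are continuous, \eqref{eq:halfspace} also holds for every limit $\zeta$ in \eqref{eq:filippov}. The vectors $\zeta$ that satisfy \eqref{eq:halfspace} form a closed convex set, which hence contains $F[v](\x,t)$.

\textbf{Step 3) An exit time.} Put $\beta(t):=\bb(\z(t),t)$ and suppose that $\beta(t_1)<0$. Let $t_0:=\sup\{t\le t_1\,|\,\beta(t)\ge0\}$. By (P2), $\beta(t_0)\ge0$, so that $t_0<t_1$ and $\z(t_0)\in\mathfrak{D}$. Moving $t_1$ towards $t_0$, we may assume that $(\z(t),t)$ is regular for all $t\in(t_0,t_1]$. On this interval $\beta$ is negative and locally absolutely continuous. By the chain rule and Step~2,
\begin{align*}
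\dot\beta=\sum_{i\in\mathcal{V}_k}p_i\dot{\x}_i+\frac{\partial\bb}{\partial t}\ge-\alpha(\beta)>0
\end{align*}
almost everywhere on it. Thus $\beta(t_1)\ge\lim_{t\downarrow t_0}\beta(t)=\beta(t_0)\ge0$, a contradiction. Hence $\z(t)\in\mathfrak{C}(t)$.

Finally, let $\tau\ge T$. By (P1), $\bb_l(\z(t),t)\ge0$ for $t<d_l$, and by continuity also for $t=d_l$. Since $\bb_l\le h_l$ on $W_l$, this gives \eqref{eq:windows}, and so $\z\models\phi$.
\end{proof}
\end{theorem}

Applying the theorem to each group gives all tasks $\phi_1,\hdots,\phi_K$. Three hypotheses of \cite{source} were not used: that $\bb$ is a candidate control barrier function, that $\mathfrak{D}$ is bounded, and that $\alpha$ is locally Lipschitz.

\begin{remark}
Only $\hat n\ge1$ was needed, so the theorem remains true with $\hat n$ replaced by $1$. If $\bb_l\le h_l-r$ on the windows, the last paragraph of the proof gives \eqref{eq:windows} with the margin $r$. The proof also works with any norm on the $p_i$ and its dual norm on the $c_i$ and $e_i$, such as the sum and max norms used in \cite{journal}; then \eqref{eq:bound} changes by a constant factor.
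\end{remark}

\subsection{Existence of Solutions}
\label{sec:existence}

Theorem~\ref{thm:main} is a statement about every solution. The proof sketch in \cite{source} asserts in addition that solutions exist. We derive this from \eqref{eq:bound} under the following assumption.

\begin{assumption}\label{ass:exist}
For every group:
\begin{itemize}
\item[(a)] The sets $\mathfrak{C}(t)$ lie in one compact set $\mathfrak{D}'\subset\mathfrak{D}$.
\item[(b)] $f_i$, $g_i$, and $g_i^\dagger$ are bounded on compact sets.
\item[(c)] On each interval $(s_j,s_{j+1})$, $\bb$ has a continuously differentiable extension to $[s_j,s_{j+1}]$, for which $S=0$ implies $\omega>0$ on all of $\mathfrak{D}\times[s_j,s_{j+1}]$.
\end{itemize}
\end{assumption}

Part (a) is required in \cite[Sec.~III-A]{source}. Part (b) is automatic if $f_i$ and $g_i$ are jointly continuous, as in \cite{journal}. Part (c) is discussed in Lemma~\ref{lem:concave} and Section~\ref{sec:example}.

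We use Filippov's existence theorem \cite[Ch.~2, \S7]{filippov} in this form: if $v$ is measurable and $\|v(\x,t)\|\le L$ for $\|\x-\x_0\|\le\varepsilon$ and $t\ge t_0$, where $L,\varepsilon>0$, then there is a Filippov solution on $[t_0,t_0+\varepsilon/(2L)]$ with $\x(t_0)=\x_0$.

\begin{theorem}\label{thm:exist}
Let every group have a barrier function as in Section~\ref{sec:encoding}, and let Assumptions~\ref{ass:rank}--\ref{ass:exist} hold. Let each agent apply $\uu_i^*$ at regular points and $-g_i^\dagger f_i$ elsewhere, in particular after the last deadline $T_k$ of its group. If $\bar{\x}_k(0)\in\mathfrak{C}_k(0)$ for all $k$, then a Filippov solution exists, and every Filippov solution extends to $\R_{\ge0}$.

\begin{proof}
The point of least norm in a nonempty set $\{\uu\,|\,a\uu\ge r\}$ is $\max(r,0)\,a^T/\|a\|^2$, or $\boldsymbol{0}$ if $a=\boldsymbol{0}$. Hence $\uu_i^*$ and $v$ are measurable. Choose $\varepsilon>0$ such that the closed $\varepsilon$-neighborhood $\mathfrak{K}_k$ of $\mathfrak{D}_k'$ lies in $\mathfrak{D}_k$ for all $k$. By (c), $\lambda$ extends continuously to each compact set $\mathfrak{K}_k\times[s_j,s_{j+1}]$. At points that are not regular, $v_i=c_i$. So \eqref{eq:bound} and (b) give an $L>0$ such that $\|v(\x,t)\|\le L$ whenever $\bar{\x}_k\in\mathfrak{K}_k$ for all $k$ with $t<T_k$.

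By Theorem~\ref{thm:main} and (a), every solution has $\bar{\x}_k(t)\in\mathfrak{D}_k'$ for $t<T_k$. Thus $\|v\|\le L$ on the $\varepsilon$-ball around $\x(t)$, at time $t$ and at all later times. It follows that every solution is $L$-Lipschitz, so it has a limit at any finite end of its interval, and that a solution on $[0,\tau]$, $\tau\ge0$, can be prolonged by $\varepsilon/(2L)$. Repeating this step gives a solution on $\R_{\ge0}$.
\end{proof}
\end{theorem}

The barrier functions constructed in \cite[Sec.~III-C]{source} have the form in the next lemma, once the auxiliary term $D-\|\z\|$ is replaced by a smooth one such as $D^2-\|\z\|^2$. For them, part (c) follows from a choice of gain.

\begin{lemma}\label{lem:concave}
Let $\bb_l(\z,t)=h_l(\z)-\gamma_l(t)$ for all $l$, with continuously differentiable $h_l$ and $\gamma_l$, concave $h_l$, and $0\le\dot\gamma_l\le\Delta$. Suppose that there are $\delta>0$ and points $\boldsymbol{\xi}_j$ with $\lim_{t\uparrow s_j}\bb(\boldsymbol{\xi}_j,t)\ge\delta$ for $j=1,\hdots,q$. Then Assumptions~\ref{ass:strict} and~\ref{ass:exist}(c) hold for $\alpha(r)=\kappa r$ with $\kappa>\Delta/\delta$.

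\begin{proof}
Extend $\bb$ to $[s_{j-1},s_j]$ by keeping the index set in \eqref{eq:barrier} fixed. The extension is concave in $\z$, because the log-sum-exp function is convex and increasing in each argument. Its time derivative is a convex combination of the $-\dot\gamma_l$, so it lies in $[-\Delta,0]$. If $S=0$ at $(\z,t)$, then $\z$ maximizes $\bb(\cdot,t)$. Hence $\bb(\z,t)\ge\bb(\boldsymbol{\xi}_j,t)\ge\delta$ and $\omega\ge-\Delta+\kappa\delta>0$.
\end{proof}
\end{lemma}

\section{Example}
\label{sec:example}

We show that solutions may fail to exist if the strict inequality is imposed only between the switching times. Take one agent $\dot x=u$ on $\R$, with $C:=0$, $\alpha(r):=r$, and the single term
\begin{align*}
\bb_1(x,t):=1+tx-\max(|x|-3,0)^2 .
\end{align*}
It encodes $F_{[0,1/4]}\mu$ for $h:=\bb_1(\cdot,1/4)$, and $\bb=\bb_1$ for $t<T=1/4$. All safe sets lie in $[-5,5]$, so we take $\mathfrak{D}:=(-6,6)$. For $t>0$, the gradient vanishes only at $x=3+t/2$, where $\omega=x+\bb>0$. Thus Assumptions~\ref{ass:rank}--\ref{ass:strict}, \ref{ass:exist}(a), and~\ref{ass:exist}(b) hold.

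Moreover, $\bb$ is a candidate control barrier function in the sense of \cite{source}, that is, from each $x_0\in\mathfrak{C}(0)=[-4,4]$ some absolutely continuous curve stays in the safe sets. Indeed, for $x(t):=(1-4t)x_0$, concavity gives $\bb(x(t),0)\ge4t$, while $t\,x(t)\ge-4t$.

Now let $x(0):=-2\in\mathfrak{C}(0)$. For $|x+2|<1/2$ and $0<t<1/4$, we have $p_1=t$ and $\omega=x+1+tx<-1/2$, so that $u^*=-\omega/t>1/(2t)$. A Filippov solution would have $\dot x\ge1/(2t)$ for almost all small $t$. This is not integrable, so no solution exists. Assumption~\ref{ass:exist}(c) fails here because $S=0$ and $\omega=-1$ at $(x,t)=(-2,0)$.

\section{Conclusion}
\label{sec:conclusion}

The task satisfaction theorem of \cite{source} follows from an explicit feasible input, a half-space that contains the Filippov velocities, and an exit time argument. Under Assumption~\ref{ass:exist}, the same input also gives the existence of solutions. Full actuation and unconstrained inputs were used only to construct this input, so Step~1 is the part that an extension to other agents would have to replace.

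\end{document}
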